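\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\setlist[enumerate]{label=\textnormal{(\alph*)},leftmargin=*}

\DeclareMathOperator{\Adm}{Adm}
\DeclareMathOperator{\Opt}{Opt}
\DeclareMathOperator{\In}{In}
\DeclareMathOperator{\OCP}{OCP}
\DeclareMathOperator{\MFG}{MFG}
\DeclareMathOperator{\diverg}{div}
\DeclareMathOperator{\diam}{diam}
\newcommand{\R}{\mathbb R}
\newcommand{\Sph}{\mathbb S^{d-1}}
\newcommand{\Ob}{\bar\Omega}
\newcommand{\n}{\mathbf n}
\newcommand{\T}{\mathcal T}
\newcommand{\W}{\mathcal W}
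\newcommand{\U}{\mathcal U}
\newcommand{\OOpt}{\mathbf{Opt}}
\newcommand{\ngrad}{\widehat{\nabla\varphi}}
\newcommand{\dd}{\,\mathrm d}

\begin{document}

\title[Minimal-time mean field games with state constraints]{An elementary derivation of the MFG system for minimal-time mean field games with state constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider a mean field game in which agents confined to the closure of a bounded connected domain try to reach a closed target as early as possible. Their maximal speed is continuous, lies between two positive constants, and is Lipschitz continuous in the position, uniformly in the distribution of the crowd. For domains with $\mathbf C^{1,1}$ boundary, Sadeghi Arjmand and Mazanti showed that equilibria solve a mean field game system, using a penalization of the state constraint and a nonsmooth maximum principle. We give a short self-contained proof of their theorem, which needs only a $\mathbf C^1$ boundary. It uses neither tool, and no regularity of optimal controls. The Hamilton--Jacobi equation, the conditions on the walls, and the velocity field all follow from one inequality, obtained by moving along a straight segment.
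\end{abstract}

\keywords{Mean field games, minimal time, state constraints, MFG system, normalized gradient.}
\subjclass[2020]{49N80, 35Q89, 49L25}

\maketitle
\tableofcontents

\section{Introduction}

Mean field games (MFGs), which originate in the works of Lasry and Lions \cite{LL} and of Huang, Malham\'e, and Caines \cite{HMC}, describe a continuum of rational agents, each reacting to the distribution of all the others. Their equilibria are expected to solve an \emph{MFG system}, in which a Hamilton--Jacobi equation for the value function is coupled with a continuity equation for the population. In first-order games the value function is not smooth, and the population may well concentrate on its singular set. The delicate point is then to identify the velocity field of the continuity equation.

This paper deals with the model for crowd motion of Mazanti and Santambrogio \cite{MS}, in which agents minimize the time needed to reach a target, and congestion limits their speed. In \cite{MS,DM}, the velocity field is identified through semiconcavity of the value function, in situations where no state constraint is active. Walls may destroy semiconcavity with a linear modulus. For games with a fixed final time, a fractional modulus is used instead in \cite{CCC}. For minimal-time games, Sadeghi Arjmand and Mazanti replaced semiconcavity by a study of the directions of maximal descent of the value function, first in $\R^d$ \cite{SMmulti} and then under state constraints \cite{SMcdc,SM}. Existence of equilibria has since been extended to metric spaces \cite{M}, but, as far as we know, the argument of \cite{SM} has remained the only derivation of the MFG system at its level of generality.

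That argument has three stages. The state constraint is first penalized as in \cite{CCaC}, and a nonsmooth Pontryagin Maximum Principle is used to show that the penalization is exact and that optimal controls are Lipschitz continuous. This regularity is then used to prove that optimal directions and directions of maximal descent coincide \cite[Theorem~4.23]{SM}. The MFG system \cite[Theorem~5.2]{SM} is deduced last.\footnote{Statements of \cite{SM} are numbered as in its arXiv version.}

Our contribution is a proof of \cite[Theorem~5.2]{SM} in which the first two stages disappear. The idea is as follows. Suppose that an optimal trajectory passes through $x$ at time $t$, and that $w$ is a direction of maximal descent there. Follow the trajectory during $[t-h,t]$, and then the direction $w$ during $[t,t+h]$. This costs a delay of only $o(h)$. If the resulting path had a corner, cutting it would save a time of order $h$, which is impossible. Hence $w$ is the direction from which the trajectory arrives, and in particular it is unique. The argument applies to any cluster point of the backward difference quotients, so it requires no regularity of the trajectory. It also applies at a wall, because the tangent cone is convex. For the existence of $w$, it is enough that Lipschitz curves are differentiable almost everywhere.

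The result is Theorem~\ref{thm:main}. It has the same conclusion as \cite[Theorem~5.2]{SM} and the same assumptions on the target and the speed, while the boundary is only required to be $\mathbf C^1$ instead of $\mathbf C^{1,1}$. No statement from the works above is used in the proof, which relies only on textbook real analysis.

Several ingredients come from earlier work. Cutting a corner is a classical device for geodesics. In the present model it already appears, combined with the strict monotonicity of the arrival time, in the proofs of \cite[Theorem~4.14]{SMmulti} and \cite[Theorem~4.23]{SM}. There the corner lies between $w$ and optimal trajectories issued from nearby points, which is why uniform regularity of controls is needed. What we change is to form the corner with the \emph{past} of the given trajectory. The estimates of Proposition~\ref{prop:time} are also known, see \cite[Propositions~4.2--4.4]{MS}, \cite[Proposition~3.9]{DM}, and \cite[Section~3]{SM}. We keep from these works the idea of following one path from two departure times, and obtain all the estimates from a single scalar equation.

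Section~\ref{sec:def} describes the model, and Section~\ref{sec:prelim} proves the basic estimates on the value function. Section~\ref{sec:further} contains the shortcut inequality and its consequences, and Section~\ref{sec:mfg} derives the MFG system. Section~\ref{sec:compl} is not used in that derivation. It shows that, for a $\mathbf C^{1,1}$ boundary, the same method also recovers two further results of \cite{SM}: the identification of optimal directions and the continuity of the normalized gradient.

\section{Notations and definitions}\label{sec:def}

\subsection{General notations}

We write $\R_+=[0,+\infty)$ and $\R_+^*=(0,+\infty)$, and $\Sph$ is the unit sphere of $\R^d$. Throughout, $\Omega\subset\R^d$ is the domain and $\Gamma\subset\Ob$ is the target. The space $\mathbf C(\Ob)$ of continuous curves $\R_+\to\Ob$ carries the topology of locally uniform convergence, and $e_t(\gamma)=\gamma(t)$. The space $\mathcal P(X)$ of Borel probability measures on $X$ carries the weak topology, and $f_\#\mu$ is the image of $\mu$ by $f$.

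\subsection{The minimal-time optimal control problem}

Let $k:\R_+\times\Ob\to\R_+^*$ be a maximal speed. The problem $\OCP(k)$ is described by the following objects.

\begin{definition}
\leavevmode
\begin{enumerate}
\item A Lipschitz curve $\gamma:\R_+\to\Ob$ is \emph{admissible}, written $\gamma\in\Adm(k)$, if $\dot\gamma(t)=k(t,\gamma(t))u(t)$ a.e., with a \emph{control} $u$ such that $|u|\le1$. Curves defined on a subinterval are extended by constants.
\item The \emph{value function} and the \emph{arrival time} are
\begin{align*}
\varphi(t,x)&=\inf\{\tau\ge0\mid \exists\gamma\in\Adm(k),\ \gamma(t)=x,\ \gamma(t+\tau)\in\Gamma\},\\
\psi(t,x)&=t+\varphi(t,x).
\end{align*}
\item The set $\Opt(k,t_0,x_0)$ of \emph{optimal trajectories} consists of the admissible curves which equal $x_0$ on $[0,t_0]$ and equal one point of $\Gamma$ on $[\psi(t_0,x_0),+\infty)$.
\end{enumerate}
\end{definition}

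\subsection{The minimal-time mean field game and its equilibria}

In the game $\MFG(K)$, the maximal speed is a function $K:\mathcal P(\Ob)\times\Ob\to\R_+^*$ of the distribution of agents and of the position.

\begin{definition}
Given $Q\in\mathcal P(\mathbf C(\Ob))$, let $k(t,x)=K(e_{t\#}Q,x)$. Then $Q$ is an \emph{equilibrium} of $\MFG(K)$ with initial condition $m_0$ if $e_{0\#}Q=m_0$ and $\gamma\in\Opt(k,0,\gamma(0))$ for $Q$-a.e.\ $\gamma$.
\end{definition}

\subsection{Hypotheses}

In what follows, $K_{\min}$, $K_{\max}$, and $L$ are positive constants.
\begin{enumerate}[label=(H\arabic*)]
\item $\Omega$ is a nonempty bounded connected open set.
\item $\Gamma$ is a nonempty closed subset of $\Ob$.
\item Near each boundary point, in suitable orthonormal coordinates $y=(y',y_d)$, one has $\Omega=\{y_d<f(y')\}$ with $f$ of class $\mathbf C^1$.
\item $k$ is continuous, with values in $[K_{\min},K_{\max}]$.
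\item $k(t,\cdot)$ is $L$-Lipschitz for every $t$.
\item $K$ is continuous, with values in $[K_{\min},K_{\max}]$.
\item $K(\mu,\cdot)$ is $L$-Lipschitz for every $\mu$.
\end{enumerate}
These are the hypotheses of \cite{SM}, except that $\partial\Omega$ is assumed there to be a compact $\mathbf C^{1,1}$ hypersurface. That assumption gives (H3) with $f\in\mathbf C^{1,1}$, since the connected set $\Omega$ lies on one side of each component of such a hypersurface.

Let $\n(x)$ be the outward unit normal at $x\in\partial\Omega$. The \emph{tangent cone} $\T(x)$ is $\R^d$ if $x\in\Omega$, and the half-space $\{v\mid v\cdot\n(x)\le0\}$ if $x\in\partial\Omega$. Until the end of Section~\ref{sec:mfg}, we use (H1) and (H3) only through two standard facts.
\begin{enumerate}[label=(G\arabic*)]
\item If $h_j\to0^+$, $v_j\to v$, and $x+h_jv_j\in\Ob$, then $v\in\T(x)$. If $S$ is a compact subset of the interior of $\T(x)$, then $x+hS\subset\Omega$ for all small $h>0$.
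\item There is $D>0$ such that any $x,y\in\Ob$ are joined in $\Ob$ by a path of length at most $D|x-y|$.
\end{enumerate}
The first one is the first-order expansion of $y_d-f(y')$. The second one holds locally because $y\mapsto(y',y_d-f(y'))$ is a bi-Lipschitz flattening of the boundary, and then globally by connectedness and compactness.

\section{Preliminary results}\label{sec:prelim}

Hypotheses (H1)--(H5) are in force in this section and the next one. We begin with the existence of optimal trajectories and the dynamic programming principle.

\begin{proposition}\label{prop:dpp}
\leavevmode
\begin{enumerate}
\item The set $\Adm(k)$ is compact, $\varphi\le T:=D\diam(\Omega)/K_{\min}$, and $\Opt(k,t_0,x_0)$ is nonempty for every $(t_0,x_0)\in\R_+\times\Ob$.
\item If $\gamma\in\Adm(k)$, then $t\mapsto\psi(t,\gamma(t))$ is nondecreasing. If $\gamma\in\Opt(k,t_0,x_0)$, this function is constant on $[t_0,\psi(t_0,x_0)]$.
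\end{enumerate}
\end{proposition}

\begin{proof}
A curve is admissible if and only if $|\gamma(t)-\gamma(s)|\le\int_s^tk(r,\gamma(r))\dd r$ for all $s\le t$. This condition is closed, so $\Adm(k)$ is compact by the Arzel\`a--Ascoli theorem. Following a path from (G2) at speed $K_{\min}$ gives $\varphi\le T$. Since $\Gamma$ is closed, a limit of a minimizing sequence is in $\Gamma$ at time $\psi(t_0,x_0)$. Freezing it before $t_0$ and after that time gives an optimal trajectory.

For $s\le t$, follow $\gamma$ on $[s,t]$ and then an optimal trajectory from $(t,\gamma(t))$. This shows $\psi(s,\gamma(s))\le\psi(t,\gamma(t))$. If $\gamma$ is optimal and $t_0\le t\le\psi(t_0,x_0)$, then $\gamma$ itself shows that $\psi(t,\gamma(t))\le\psi(t_0,x_0)$.
\end{proof}

The next result says that a delay at departure causes a comparable delay at arrival.

\begin{proposition}\label{prop:time}
There is $c>0$ such that
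\begin{equation}\label{eq:time}
c\,(t-s)\le\psi(t,x)-\psi(s,x)\le c^{-1}(t-s)\qquad\text{for } 0\le s\le t,\ x\in\Ob.
\end{equation}
Moreover, $\psi$ and $\varphi$ are Lipschitz continuous on $\R_+\times\Ob$.
\end{proposition}

\begin{proof}
Fix $r\ge0$ and $\gamma\in\Opt(k,r,x)$. Let $\ell(t)$ be the length of $\gamma|_{[0,t]}$, and let $\ell_*\le K_{\max}T$ be the total length. Write $\gamma=\sigma\circ\ell$, with $\sigma:\R\to\Ob$ a $1$-Lipschitz path. For each departure time $s\ge0$, let $\lambda_s$ be the solution on $[s,+\infty)$ of
\[
\dot\lambda(t)=k(t,\sigma(\lambda(t))),\qquad\lambda(s)=0.
\]
The right-hand side is $L$-Lipschitz in $\lambda$. Let $A(s)$ be the time at which $\lambda_s$ reaches $\ell_*$. The curve $\sigma\circ\lambda_s$ is admissible. Also, $\dot\ell\le k(t,\sigma(\ell))$ a.e., so Gr\"onwall's inequality applied to $\max(\ell-\lambda_r,0)$ gives $\ell\le\lambda_r$. Therefore
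\begin{equation}\label{eq:A}
\psi(s,x)\le A(s)\quad\text{for all }s\ge 0,\qquad\psi(r,x)=A(r).
\end{equation}

Let $s<t$ and consider the gap $g=\lambda_s-\lambda_t$ on $[t,+\infty)$. Since $g(t)>0$ and $|\dot g|\le L|g|$, the gap stays positive. Hence $A(s)<A(t)$, and the quotients
\[
\frac{g(t)}{t-s}=\frac{\lambda_s(t)-\lambda_s(s)}{t-s},\qquad
\frac{g(A(t))}{A(t)-A(s)}=\frac{\lambda_s(A(t))-\lambda_s(A(s))}{A(t)-A(s)}
\]
both lie in $[K_{\min},K_{\max}]$. Furthermore, $|\log g(A(t))-\log g(t)|\le L(A(t)-t)\le L\ell_*/K_{\min}$. It follows that
\[
c\,(t-s)\le A(t)-A(s)\le c^{-1}(t-s),\qquad c=\frac{K_{\min}}{K_{\max}}\,e^{-LTK_{\max}/K_{\min}}.
\]
By \eqref{eq:A}, the choice $r=t$ gives the lower bound in \eqref{eq:time}, and the choice $r=s$ gives the upper bound.

Finally, by (G2), one can travel from $x$ to $y$ in time $\delta=D|x-y|/K_{\min}$. Thus $\psi(t,x)\le\psi(t+\delta,y)\le\psi(t,y)+\delta/c$, which gives Lipschitz continuity in space.
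\end{proof}

Since $\psi$ is continuous and $\Gamma$ is closed, the conditions defining an optimal trajectory pass to the limit. We record this fact.

\begin{corollary}\label{cor:closed}
The set of triples $(t_0,x_0,\gamma)$ with $\gamma\in\Opt(k,t_0,x_0)$ is closed. In particular, $\OOpt=\bigcup_{x_0\in\Ob}\Opt(k,0,x_0)$ is compact.
\end{corollary}

\section{Further properties of the optimal control problem}\label{sec:further}

\subsection{The shortcut inequality}

Fix a Lipschitz extension of $\psi$ to $\R\times\R^d$, for instance that of \cite{McS}. Whenever a point $(t,x)\in\R_+\times\Ob$ is under consideration, we put $\kappa=k(t,x)$ and
\[
\psi_h(a,v)=\frac{\psi(t+ha,\,x+h\kappa v)-\psi(t,x)}{h},\qquad h>0,\ (a,v)\in\R\times\R^d.
\]
These functions vanish at $(0,0)$ and are Lipschitz continuous, uniformly in $h$.

\begin{lemma}[Shortcut inequality]\label{lem:short}
Let $v,w\in\T(x)$ and $a,b\in\R$ satisfy $|w-v|\le b-a$, with $a\ge0$ if $t=0$. Then
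\[
\liminf_{h\to0^+}\,\bigl[\psi_h(b,w)-\psi_h(a,v)\bigr]\ge c\,\bigl(b-a-|w-v|\bigr).
\]
\end{lemma}

\begin{proof}
Adding $\epsilon>0$ to $b$ and, if $x\in\partial\Omega$, subtracting $\epsilon\,\n(x)$ from $v$ and $w$ changes both sides by $O(\epsilon)$. We may thus assume that $|w-v|<b-a$ and that the segment $[v,w]$ lies in the interior of $\T(x)$.

Let $|w-v|<\theta<b-a$. Move from $x+h\kappa v$ to $x+h\kappa w$ in a straight line, at constant speed, during the time interval $[t+ha,\,t+h(a+\theta)]$. The speed is $\kappa|w-v|/\theta<\kappa$. For small $h$ this motion is admissible, by (G1) and the continuity of $k$. Proposition~\ref{prop:dpp}(b) and \eqref{eq:time} then give
\[
\psi_h(a,v)\le\psi_h(a+\theta,w)\le\psi_h(b,w)-c\,(b-a-\theta).
\]
Let $h\to0^+$ and then $\theta\to|w-v|$.
\end{proof}

The following observation is all we need to know about optimal trajectories.

\begin{lemma}\label{lem:cluster}
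Let $\gamma\in\Opt(k,t_0,x_0)$, $t_0\le t<\psi(t_0,x_0)$, and $x=\gamma(t)$. Let $a=1$, or let $a=-1$ if $t>t_0$. The quotients
\[
v_h=\frac{\gamma(t+ah)-x}{h\kappa}
\]
are bounded. If $v_{h_j}\to v$ along a sequence $h_j\to0^+$, then $v\in\T(x)$, $|v|\le1$, and $\psi_{h_j}(a,v)\to0$.
\end{lemma}

\begin{proof}
Admissibility and the continuity of $k$ give $|v_h|\le1+o(1)$, and (G1) gives $v\in\T(x)$. By Proposition~\ref{prop:dpp}(b), $\psi_h(a,v_h)=0$ for small $h$, so $\psi_h(a,v)=O(|v-v_h|)$.
\end{proof}

\subsection{Hamilton--Jacobi equation and boundary condition}

Local extrema below are relative to $\R_+\times\Ob$, and $t=0$ is allowed.

\begin{proposition}\label{prop:HJ}
Let $(t,x)\in\R_+\times(\Ob\setminus\Gamma)$, let $\xi$ be of class $\mathbf C^1$ near $(t,x)$, and set $q=\partial_t\xi(t,x)$ and $p=\nabla\xi(t,x)$.
\begin{enumerate}
\item If $x\in\Omega$ and $\varphi-\xi$ has a local maximum at $(t,x)$, then $-q+k(t,x)|p|-1\le0$.
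\item If $\varphi-\xi$ has a local minimum at $(t,x)$, then $-q+k(t,x)|p|-1\ge0$.
\item If $x\in\partial\Omega$ and $\varphi-\xi$ has a local minimum at $(t,x)$, then $p\cdot\n(x)\ge0$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) For $|u|\le1$, Lemma~\ref{lem:short} applied to $(0,0)$ and $(1,u)$ gives
\[
0\le\liminf_{h\to0^+}\psi_h(1,u)\le1+q+\kappa\,p\cdot u.
\]
Minimize over $u$.

(b) Take $\gamma\in\Opt(k,t,x)$, and let $u=\lim v_{h_j}$ be a cluster point from Lemma~\ref{lem:cluster} with $a=1$. Then
\[
0=\psi_{h_j}(1,v_{h_j})\ge1+q+\kappa\,p\cdot u+o(1)\ge1+q-\kappa|p|+o(1).
\]

(c) Keep $u$ and $h_j$ from (b). Suppose that $p\cdot\n(x)<0$, and let $\nu=p/|p|$. Then $u+\nu$ is interior to $\T(x)$, so $x+h\kappa(u+\nu)\in\Omega$ for small $h$. The minimum property, followed by Lemma~\ref{lem:short} applied to $(0,u+\nu)$ and $(1,u)$, gives
\[
\kappa\,p\cdot(u+\nu)\le\psi_{h_j}(0,u+\nu)+o(1)\le\psi_{h_j}(1,u)+o(1)=o(1).
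\]
Hence $\nu\cdot u\le-1$. As $|u|\le1$, this forces $u=-\nu$. Then $u\cdot\n(x)>0$, which contradicts $u\in\T(x)$.
\end{proof}

\subsection{Characterization of optimal controls}

We recall the notions introduced in \cite[Sections~4.3 and~4.4]{SM}.

\begin{definition}\label{def:W}
Let $(t,x)\in\R_+\times\Ob$, and let $\In(x)$ be the set of $u\in\Sph$ such that $x+hu\in\Ob$ for all small $h\ge0$. The \emph{descent rate}
\[
\Delta_{(t,x)}(u)=\limsup_{h\to0^+}\frac{\varphi(t+h,x+hk(t,x)u)-\varphi(t,x)}{h},\qquad u\in\In(x),
\]
is extended by continuity to the closure of $\In(x)$. The set of \emph{directions of maximal descent} is $\W(t,x)=\Delta_{(t,x)}^{-1}(\{-1\})$. If $\W(t,x)=\{w\}$, the \emph{normalized gradient} of $\varphi$ at $(t,x)$ is $\ngrad(t,x)=-w$.
\end{definition}

By (G1), the closure of $\In(x)$ is $\T(x)\cap\Sph$. On $\In(x)$ we have $1+\Delta_{(t,x)}(u)=\limsup_{h\to0^+}\psi_h(1,u)$, and the right-hand side is Lipschitz in $u\in\R^d$. So the extension in Definition~\ref{def:W} exists, and
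\begin{equation}\label{eq:W}
\W(t,x)=\Bigl\{w\in\T(x)\cap\Sph \Bigm| \limsup_{h\to0^+}\psi_h(1,w)=0\Bigr\}.
\end{equation}

\begin{theorem}\label{thm:control}
Let $\gamma\in\Opt(k,t_0,x_0)$, $t_0<t<\psi(t_0,x_0)$, and $x=\gamma(t)$.
\begin{enumerate}
\item If $w\in\W(t,x)$, then $\gamma$ has left derivative $k(t,x)w$ at $t$, and $-w\in\T(x)$. In particular, $\W(t,x)$ has at most one element.
\item If $\gamma$ is differentiable at $t$, then $\ngrad(t,x)$ exists and $\dot\gamma(t)=-k(t,x)\ngrad(t,x)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $v=\lim v_{h_j}$ be any cluster point from Lemma~\ref{lem:cluster} with $a=-1$. Since $|w-v|\le2$, Lemma~\ref{lem:short} applies to $(-1,v)$ and $(1,w)$. Together with \eqref{eq:W}, it yields
\[
c\,(2-|w-v|)\le\limsup_{j\to\infty}\,\bigl[\psi_{h_j}(1,w)-\psi_{h_j}(-1,v)\bigr]\le0.
\]
Two points of the closed unit ball at distance $2$ are opposite. Hence $-w=v\in\T(x)$. As the cluster point was arbitrary, $v_h\to-w$.

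(b) Let $u=\dot\gamma(t)/\kappa$. By Lemma~\ref{lem:cluster} with $a=1$, we have $u\in\T(x)$, $|u|\le1$, and $\psi_h(1,u)\to0$. Lemma~\ref{lem:short} applied to $(0,0)$ and $(1,u)$ gives $c\,(1-|u|)\le0$, so $|u|=1$. Thus $u\in\W(t,x)$ by \eqref{eq:W}, and $\W(t,x)=\{u\}$ by (a).
\end{proof}

\section{The MFG system}\label{sec:mfg}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Assume \textup{(H1)--(H3)}, \textup{(H6)}, and \textup{(H7)}. Let $Q$ be an equilibrium of $\MFG(K)$ with initial condition $m_0\in\mathcal P(\Ob)$. Set $m_t=e_{t\#}Q$ and $k(t,x)=K(m_t,x)$, let $\varphi$ be the value function of $\OCP(k)$, and define
\[
\partial\Omega_t^-=\{x\in\partial\Omega\setminus\Gamma\mid w\cdot\n(x)<0\text{ for some }w\in\W(t,x)\}.
\]
Then $(m,\varphi)$ is a solution of
\begin{equation}\label{eq:system}
\left\{
\begin{aligned}
&\partial_tm_t-\diverg\bigl(m_tK(m_t,x)\ngrad\bigr)=0&&\text{in }\R_+^*\times(\Ob\setminus\Gamma),\\
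&-\partial_t\varphi+K(m_t,x)|\nabla\varphi|-1=0&&\text{in }\R_+\times(\Ob\setminus\Gamma),\\
&m_t=0&&\text{on }\partial\Omega_t^-,\ t>0,\\
&\varphi=0&&\text{on }\R_+\times\Gamma,\\
&\nabla\varphi\cdot\n\ge0&&\text{on }\R_+\times(\partial\Omega\setminus\Gamma),\\
&m_t=m_0&&\text{at }t=0,
\end{aligned}
\right.
\end{equation}
in the following sense.
\begin{enumerate}
\item The field $\ngrad$ is defined and Borel on a subset of $\R_+^*\times(\Ob\setminus\Gamma)$ of full measure for $\mathrm dm_t\dd t$. For every $\xi\in\mathbf C_c^\infty(\R_+^*\times(\Ob\setminus\Gamma))$, which need not vanish on $\partial\Omega\setminus\Gamma$,
\begin{equation}\label{eq:weak}
\int_0^\infty\!\!\int_{\Ob\setminus\Gamma}\bigl(\partial_t\xi-K(m_t,x)\,\nabla\xi\cdot\ngrad\bigr)\dd m_t(x)\dd t=0.
\end{equation}
\item The function $\varphi$ is a viscosity subsolution of the second equation in $\R_+\times(\Omega\setminus\Gamma)$, and a viscosity supersolution in $\R_+\times(\Ob\setminus\Gamma)$. It satisfies the fifth line in the viscosity supersolution sense of Proposition~\ref{prop:HJ}\textup{(c)}.
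\item For every $t>0$, each $x\in\partial\Omega_t^-$ has a neighborhood $N$ in $\Ob$ with $m_t(N)=0$.
\end{enumerate}
\end{theorem}

\begin{proof}
By dominated convergence, $t\mapsto m_t$ is weakly continuous, so $k$ satisfies (H4) and (H5). The fourth and sixth lines of \eqref{eq:system} hold by definition, and (b) is Proposition~\ref{prop:HJ}. Recall that $Q(\OOpt)=1$, and note that, for $\gamma\in\OOpt$, one has $\gamma(t)\notin\Gamma$ exactly when $t<\psi(0,\gamma(0))$.

Let $t>0$ and $x\in\partial\Omega_t^-$. Some $w\in\W(t,x)$ satisfies $-w\notin\T(x)$, so by Theorem~\ref{thm:control}(a) no $\gamma\in\OOpt$ has $\gamma(t)=x$. The set $e_t(\OOpt)$ is compact by Corollary~\ref{cor:closed}, and it carries $m_t$. Its complement is the neighborhood required in (c).

It remains to prove (a). Equip $Z=\{(t,\gamma)\in\R_+^*\times\OOpt\mid\gamma(t)\notin\Gamma\}$ with the finite measure $\mathrm dt\otimes Q$. The continuous map $E(t,\gamma)=(t,\gamma(t))$ sends this measure to $\mathrm dm_t\dd t$ on $\R_+^*\times(\Ob\setminus\Gamma)$. The map $(t,\gamma)\mapsto\dot\gamma(t)$ is Borel on a Borel domain, being a limit of continuous difference quotients. This domain has full measure in $Z$ by Fubini's theorem, since each $\gamma$ is Lipschitz. On it, Theorem~\ref{thm:control}(b) gives
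\begin{equation}\label{eq:flow}
\dot\gamma(t)=-k(t,\gamma(t))\,\ngrad(t,\gamma(t)).
\end{equation}
By Lusin's theorem, $Z$ is covered up to a null set by countably many compact sets $Z_j$ on which $\dot\gamma(t)$ is defined and continuous. By \eqref{eq:flow}, the restriction of $\ngrad$ to the compact set $E(Z_j)$ has a compact graph, so it is continuous. Hence $\ngrad$ is defined and Borel on $\bigcup_jE(Z_j)$, which has full measure.

Finally, for $\gamma\in\OOpt$, the Lipschitz function $t\mapsto\xi(t,\gamma(t))$ vanishes at $t=0$ and at $t=\psi(0,\gamma(0))$. Therefore
\[
\int_Z\bigl(\partial_t\xi(t,\gamma(t))+\nabla\xi(t,\gamma(t))\cdot\dot\gamma(t)\bigr)\dd t\dd Q(\gamma)=0.
\]
Inserting \eqref{eq:flow} and pushing forward by $E$ gives \eqref{eq:weak}.
\end{proof}

\section{Complements on the normalized gradient}\label{sec:compl}

The proof of Theorem~\ref{thm:main} is complete, and it used \eqref{eq:flow} only at almost every time. Along the way to the same theorem, \cite{SM} obtains pointwise information on $\W$ and $\ngrad$. We show here that this is also within reach of our method. We assume (H1)--(H5), \emph{with $f\in\mathbf C^{1,1}$ in} (H3), and $C$ denotes various constants depending only on the data.

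The first step compares an arc with its chord, a standard way to prove regularity of geodesics (see, e.g., \cite{LY,Tau}), and concludes by Campanato's dyadic argument \cite{Cam}. It gives H\"older continuity of optimal controls. This is weaker than the Lipschitz continuity in \cite[Corollary~4.9]{SM}, but it suffices.

\begin{lemma}\label{lem:holder}
Let $x_0\in\Ob\setminus\Gamma$ and $\gamma\in\Opt(k,t_0,x_0)$. On $[t_0,\psi(t_0,x_0)]$, the control of $\gamma$ has a representative $u$ with $|u|=1$ and $|u(t)-u(s)|\le C|t-s|^{1/2}$.
\end{lemma}

\begin{proof}
Any $y,z\in\Ob$ are joined in $\Ob$ by a path of length at most $|z-y|+C|z-y|^2$. Indeed, by (G2) it suffices to consider nearby points in a boundary chart. The $\mathbf C^{1,1}$ function defining $\Omega$ there is nonpositive at $y$ and $z$, hence at most $C|z-y|^2$ on $[y,z]$. Lower the segment by this amount and add two vertical segments.

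Let $I=[t,t+h]\subset[t_0,\psi(t_0,x_0)]$ with $0<h\le K_{\min}/(2LK_{\max})$, and put $y=\gamma(t)$, $z=\gamma(t+h)$. Leave $y$ at time $t$ along the above path, with speed $k(s,\gamma(s))-2LK_{\max}h\ge0$ at time $s\in I$. This motion stays within $2K_{\max}h$ of $\gamma(s)$, so it is admissible by (H5). It cannot reach $z$ at a time $s<t+h$, since then $\psi(t,y)\le\psi(s,z)<\psi(t+h,z)=\psi(t,y)$. Hence $\int_Ik(s,\gamma(s))\dd s\le|z-y|+Ch^2$. Choosing $\nu_I\in\Sph$ with $\nu_I\cdot(z-y)=|z-y|$, we get
\[
K_{\min}\int_I|u-\nu_I|^2\dd s\le2\int_Ik(s,\gamma(s))\,(1-\nu_I\cdot u)\dd s\le Ch^2.
\]
If $J$ is one half of $I$, it follows that $|\nu_J-\nu_I|\le Ch^{1/2}$. Let $s\in I$ be a Lebesgue point of $u$. Along successive halves $J$ containing $s$, we have $\nu_J\to u(s)$. Summing the geometric series gives $|u(s)|=1$ and $|u(s)-\nu_I|\le Ch^{1/2}$, and the lemma follows.
\end{proof}

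For $x\in\Ob\setminus\Gamma$, let $\U(t,x)$ be the set of \emph{optimal directions}, that is, of initial values $u(t)$ of the controls of the curves in $\Opt(k,t,x)$.

\begin{proposition}
On $\R_+\times(\Ob\setminus\Gamma)$, the set-valued maps $\U$ and $\W$ coincide and have a closed graph. The field $\ngrad$ is continuous on its domain, and \eqref{eq:flow} holds for every $\gamma\in\Opt(k,t_0,x_0)$ at every $t\in(t_0,\psi(t_0,x_0))$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:holder} and (H4), a curve $\gamma\in\Opt(k,t,x)$ with initial direction $u$ satisfies
\begin{equation}\label{eq:exp}
\gamma(t+h)=x+hk(t,x)u+o(h),\qquad0\le h\le\varphi(t,x),
\end{equation}
uniformly in $x$, $\gamma$, and bounded $t$. Let $(t_j,x_j)\to(t,x)$ with $x\notin\Gamma$, and let $u_j\in\U(t_j,x_j)$ converge to $u$. By compactness of $\Adm(k)$ and Corollary~\ref{cor:closed}, a subsequence of the corresponding trajectories converges to an element of $\Opt(k,t,x)$. Passing to the limit in \eqref{eq:exp} shows that its initial direction is $u$. So $\U$ has a closed graph. Lemma~\ref{lem:cluster} and \eqref{eq:W} give $\U\subset\W$.

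Conversely, let $w\in\W(t,x)$. By (G1), there are points $y_h=x+h\kappa w+o(h)$ in $\Ob$. Take $\gamma_h\in\Opt(k,t+h,y_h)$, with initial direction $u_h$. Along a sequence $h\to0^+$, we have $u_h\to u\in\U(t,x)$, and \eqref{eq:exp} gives $\gamma_h(t+2h)=x+h\kappa(w+u)+o(h)$. Since $\psi$ is constant along $\gamma_h$,
\[
\psi_h(2,w+u)=\psi_h(1,w)+o(1)\le o(1)
\]
along this sequence. Lemma~\ref{lem:short} applied to $(0,0)$ and $(2,w+u)$ gives $|w+u|=2$. Thus $w=u\in\U(t,x)$.

For $x\in\Gamma$, the set $\W(t,x)$ is empty, because $\varphi\ge0=\varphi(t,x)$. Hence $\ngrad$ has a closed graph over its domain and takes values in $\Sph$, so it is continuous. The last assertion follows from Lemma~\ref{lem:holder} and Theorem~\ref{thm:control}(b).
\end{proof}

\end{document}
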